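# Threshold and exact rate of an alternating iteration for optimal control problems with a nondegenerate steady state

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Sandal and Berge proposed to enclose the solution of a discounted harvesting problem for one stock by an alternating sequence of undiscounted problems. We extend the iteration to nonlinear systems with any number of states and controls. We assume compact constraints, a nondegenerate interior steady state, and a positivity condition which excludes competing steady states. The iteration then converges on the whole state space if θ < 1, where θ is read off from one Riccati equation. Its rate is exactly δ/(2κ) ≤ θ, where δ is the discount rate and κ is the slowest decay rate of the linearized optimal motion.

For one stock and the original seed the iteration diverges when θ > 1, so the threshold is sharp. We also close a gap in the original convergence proof and give a counterexample to the original claim for general seeds.

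JEL classification: C61; C63; Q22

Keywords: Renewable resources; Feedback control; Alternating iteration; Riccati equation; Rate of convergence

## 1 Introduction

The management of a renewable resource calls for a feedback rule together with a bound on its error. Sandal and Berge (2004), hereafter SB, obtain both by freezing the discount term in the optimality equation, solving what is left, and repeating. The scheme is taken up again in Sandal (2009, 2026).

The main result of SB, their Proposition 4, asserts convergence for one stock if a certain functional of the first iterate is positive. Their Proposition 5 asserts convergence of every infinite admissible sequence. No rate is proved. Both arguments treat a limit of every second iterate as a fixed point, although it could belong to a cycle of period two. Such cycles exist, as Section 3.1 shows.

Under assumptions A1 and A2 below we prove the following.

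1. In any dimension, if the steady state is nondegenerate (A3), the local inequality θ < 1 gives global convergence, and the rate is determined exactly (Proposition 1). Away from the steady state the data need only be continuous.
2. If the linearized drift in A3 vanishes, as it does for the seed of SB, then θ > 1 gives divergence (Proposition 2).
3. For one stock, with interior controls and a continuous second derivative of the rent in the control, the positivity hypothesis of SB is needed only near the steady state. It gives convergence from every admissible seed, even without A3 (Proposition 3).

Conditions like A2 are used as stability criteria by Gaitsgory et al. (2015). Policy iteration is a different method, whose values approach the solution from one side. See Kleinman (1968) for Riccati equations, Cho and Kim (2026) for spatially differenced deterministic problems, and Gomes et al. (2026) for viscous equations. For the alternating iteration we know of no earlier threshold, exact rate or convergence theorem for several stocks.

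The proof rests on a matrix inequality and a weighted norm. The inequality was suggested by the contraction of invariant metrics under holomorphic maps (Earle and Hamilton, 1970), and the norm by Bielecki (1956). Both are derived here directly. Examples and a summary close the paper.

## 2 The Model

Let $X\subset\mathbb R^d$ and $U\subset\mathbb R^m$ be compact, let $F$ and $\Pi$ be continuous on $X\times U$, and let $\delta>0$. We seek

$$V(x)=\sup\int_0^\infty e^{-\delta t}\,\Pi(x(t),u(t))\,dt,\qquad \dot x=F(x,u),\quad x(0)=x. \tag{1}$$

A *path* is a solution with measurable control which remains in $X\times U$ for all $t\ge0$. The reference state is placed at $x=0$. We write $Z[x]=x^TZx$ and order symmetric matrices as quadratic forms. The letters $c,C$ denote positive constants which may change from line to line.

### 2.1 The Feedback Approach

For one stock, SB take $F=f(x)-u$ and put $S=\Pi(x,f(x))$, $\mu=\Pi_u(x,f(x))$,

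$$M(x,u)=\Pi+(f-u)\Pi_u-S,\qquad N(x)[u]=S(0)-S(x)+\delta\int_0^x\Pi_u(s,u(s))\,ds .$$

With the truncation that they suggest, their scheme is

$$M(x,u_{n+1})=\max\{N(x)[u_n],0\},\qquad x\,(u_{n+1}-f)\ge0,\qquad u_0=f. \tag{2}$$

We give it a form that makes sense in any dimension. Choose a $C^1$ function $V_0$ as a first guess for $V$, and define

$$\ell=\delta V_0-\Pi-\nabla V_0\cdot F,\qquad \psi(x)=\min_{u\in U}\ell(x,u),\qquad W(x)=\inf\int_0^\infty e^{-\delta t}\ell\,dt. \tag{3}$$

Integration by parts gives $V=V_0-W$. The loss $\ell$ will be nonnegative.

**Definition 1** *The iteration*

A function $\phi\ge0$ on $X$ is *admissible* if it is bounded and measurable along every path. For such $\phi$ put

$$\ell_\phi=\ell-\min\{\delta\phi,\psi\}\ge0,\qquad T\phi(x)=\inf\int_0^\infty\ell_\phi\,dt, \tag{4}$$

where the infimum is over paths from $x$ with $x(t)\to0$. Set $W_0=0$ and $W_{n+1}=TW_n$.

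Each step is an undiscounted problem. Lemma 5 shows that for one stock it is the step (2).

#### 2.1.1 Key definitions and assumptions

**A1** There is an interior point $(0,\bar u)$ of $X\times U$ at which $F$ and $\ell$ vanish, and $\ell>0$ at all other points.

**A2** $W_1$ is bounded and tends to zero as $x\to0$. Outside each neighbourhood of $0$, the function $\psi-\delta W$ has a positive lower bound.

**A3** For some matrix $L$, with $v=u-\bar u-Lx$,

$$F=Ax+Bv+o(|x|+|v|),\qquad \ell=Q[x]+R[v]+o(|x|^2+|v|^2),$$

where $Q,R>0$ and $(A,B)$ is stabilizable.

The matrix $L$ only removes the mixed term in the expansion of $\ell$. Since $W\le W_1$, a sufficient condition for A2 is

$$\delta W_1\le\theta_0\,\psi\ \text{ on }X,\qquad\text{for some }\theta_0<1. \tag{5}$$

We use the standard facts on the linear regulator (Lancaster and Rodman, 1995). For symmetric $Z$ with $\delta Z<Q$, the equation

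$$A^TY+YA-YBR^{-1}B^TY+Q=\delta Z \tag{6}$$

has a unique positive definite solution $Y=\mathcal R(Z)$. With $K_Y=-R^{-1}B^TY$, the matrix $A_Y=A+BK_Y$ is stable. The minimum of $\int_0^\infty\big((Q-\delta Z)[x]+R[v]\big)dt$ subject to $\dot x=Ax+Bv$, $x(0)=\xi$, equals $Y[\xi]$ and is attained by $v=K_Yx$.

By the implicit function theorem $\mathcal R$ is smooth, with derivative $-\mathcal L_Z$, where

$$\mathcal L_ZH=\delta\int_0^\infty e^{tA_Y^T}He^{tA_Y}\,dt. \tag{7}$$

The map $\mathcal L_Z$ preserves weak and strict inequalities, so $\mathcal R$ reverses them.

**Definition 2** *Threshold and decay rate*

Let $P_1=\mathcal R(0)$, and let $\theta$ be the least number with $\delta P_1\le\theta Q$. Let $P$ be the unique positive definite solution of the discounted Riccati equation, which is (6) with $Y=Z=P$. Let $-\kappa$ be the largest real part of an eigenvalue of $A_P$.

#### 2.1.2 Monotonicity and local properties

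**Lemma 1** *A sub-super sequence*

Assume A1 and A2. Then $T$ preserves admissibility, $TW=W$, and

$$W_0\le W_2\le\dots\le W\le\dots\le W_3\le W_1 .$$

For every admissible $\phi$, the function $T^{n+1}\phi$ lies between $W_n$ and $W_{n+1}$. Along any path, $W(x(t))+t\max\ell$ is nondecreasing.

Proof: Clearly $T$ reverses order and $0\le T\phi\le W_1$. Concatenation of paths shows that $T\phi(x(t))+t\max\ell$ is nondecreasing, so $T\phi$ is admissible. All the claims therefore follow from $TW=W$.

Along a path from $x$, dynamic programming shows that

$$\Delta(t)=\int_0^te^{-\delta s}\ell\,ds+e^{-\delta t}W(x(t))-W(x)$$

is nondecreasing, with $\Delta(0)=0$. In particular $W$ is admissible. By A2 we have $\ell_W=\ell-\delta W$, and substitution gives

$$\int_0^t\ell_W\,ds+W(x(t))-W(x)=e^{\delta t}\Delta(t)-\delta\int_0^te^{\delta s}\Delta(s)\,ds\ \in\ [0,\,e^{\delta t}\Delta(t)].$$

If $x(t)\to0$ then $W(x(t))\to0$. Hence $TW\ge W$.

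Conversely, follow a nearly optimal path of the discounted problem for one time unit, with $e^\delta\Delta(1)\le\eta$. Restart with $\eta/2$, then $\eta/4$, and so on. The resulting path has $\int\ell_W\le W(x)+2\eta$. Its speed is bounded and $\ell_W\ge\psi-\delta W$, so A2 forces $x(t)\to0$. Hence $TW\le W$. □

**Lemma 2** *Behaviour at the steady state*

Assume A1–A3. Let $\phi$ be admissible with $\phi=Z[x]+o(|x|^2)$ and $\delta Z<Q$, and put $Y=\mathcal R(Z)$. Then $T\phi=Y[x]+o(|x|^2)$, and $T\phi\ge c|x|^2$ on $X$. Moreover, as $x\to0$, uniformly in $u\in U$,

$$\ell_\phi+2x^TYF\ge c|v-K_Yx|^2-o(|x|^2),\qquad |F-A_Yx|\le C|v-K_Yx|+o(|x|). \tag{8}$$

Proof: By A1, A3 and compactness, $\ell\ge c(|x|^2+|v|^2)$ and $|F|\le C(|x|+|v|)$ on $X\times U$. The minimizers defining $\psi$ thus have $|v|\le C|x|$ for small $x$, which gives $\psi=Q[x]+o(|x|^2)$. So near $x=0$ we have $\delta\phi\le(1-c)\psi$, and

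$$\ell_\phi=\ell-\delta\phi\ge c(|x|^2+|v|^2).$$

Fix a large $\lambda$. For $|v|\ge\lambda|x|$, the bounds just stated give (8). For $|v|\le\lambda|x|$, A3 and (6) give

$$\ell_\phi+2x^TYF=R[v-K_Yx]+o(|x|^2),\qquad F-A_Yx=B(v-K_Yx)+o(|x|), \tag{9}$$

and (8) follows again.

Given $\varepsilon\in(0,1)$, choose $h$ so small that $(1+\varepsilon)\ell_\phi\ge-2x^TYF$ whenever $Y[x]\le h$. On a path from $x\neq0$ to $0$, integrate from the last time at which $Y[x(t)]=\min\{Y[x],h\}$. The earlier part has nonnegative cost, so

$$(1+\varepsilon)\,T\phi(x)\ge\min\{Y[x],h\}.$$

For the upper bound use the feedback $v=K_Yx$, which has a solution by Peano's theorem. Near $0$, (9) gives $\frac d{dt}Y[x(t)]\le-(1-\varepsilon)\ell_\phi$. The path stays in its initial ellipsoid and tends to $0$, and $(1-\varepsilon)T\phi(x)\le Y[x]$. □

In particular $W_1=P_1[x]+o(|x|^2)$, so (5) also implies $\theta\le\theta_0$.

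#### 2.1.3 An Iteration Scheme for Matrices

**Lemma 3** *Convergence of the quadratic terms*

Assume A3 and $\theta<1$. The matrices $P_0=0$, $P_{n+1}=\mathcal R(P_n)$ lie between $0$ and $P_1$ and converge to $P$. Each $P_n-P$ is definite. Moreover $\kappa>0$, and the spectral radius of $\mathcal L=\mathcal L_P$ is

$$\rho=\frac{\delta}{2\kappa}\le\theta .$$

Proof: Choose linear coordinates in which $P_1=I$, so that $\delta I\le\theta Q$. If $0\le Z\le I$, then $(1-\theta)Q\le Q-\delta Z\le Q$. Hence $Y=\mathcal R(Z)$ lies in the convex set $\mathcal K=\{Z:(1-\theta)I\le Z\le I\}$. Put

$$b=\frac2{1+\theta}>1,\qquad G(Z)=bZ-Z^2 .$$

We claim that

$$\mathcal L_Z\,G(Z)\le\theta\,G(\mathcal R(Z))\qquad(Z\in\mathcal K). \tag{10}$$

For square integrable solutions $(x,v)$ and $(x',v')$ of the linear system, write $\langle x,x'\rangle=\int_0^\infty(x^TQx'+v^TRv')\,dt$. Let $x$ be the optimal solution for $Z$ from $\xi$. Differentiating $x^TYx'$ and using (6) gives, for every $x'$,

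$$\langle x,x'\rangle-\delta\int x^TZx'\,dt=\xi^TYx'(0). \tag{11}$$

Let $w$ be the optimal solution for $Z=0$ from the point $Y\xi$. Put $p=Y[\xi]$, $q=|Y\xi|^2$ and $s=\langle x,x\rangle$. Since $P_1=I$, we have $s\ge|\xi|^2$. Identity (11), and its counterpart for $w$, give

$$\langle w,x\rangle=p,\qquad\langle w,w\rangle=q,\qquad\delta\!\int x^TZx=s-p,\qquad\delta\!\int x^TZw=p-q .$$

For $y=x-w$ it follows that $\delta\int x^TZy=s-2p+q=\langle y,y\rangle$. Also $\delta\int|y|^2\le\theta\langle y,y\rangle$. The Cauchy–Schwarz inequality then yields

$$\theta\,\delta\int|Zx|^2\ge s-2p+q .$$

Using $\theta b=2-b$, we obtain

$$\theta\,(\mathcal L_ZG(Z))[\xi]\le\theta b(s-p)-(s-2p+q)=bp-q-(b-1)s\le G(Y)[\xi]-(b-1)|\xi|^2 .$$

Finally $G(Y)\le\frac{b^2}4I$ and $(1-\theta^2)\frac{b^2}4=b-1$. The right side is therefore at most $\theta^2G(Y)[\xi]$, which proves (10).

On $\mathcal K$ we have $cI\le G(Z)\le I$. Since the maps $\mathcal L_Z$ preserve order, (10) and the chain rule give $\|D\mathcal R^n(Z)\|\le C\theta^n$ on $\mathcal K$. Thus $\|P_{n+1}-P_n\|\le C\theta^n$, and $P_n$ converges to a positive definite fixed point. This must be $P$. In particular $A_P$ is stable, and $\|\mathcal L^n\|\le C\theta^n$. Definiteness of $P_n-P$ follows by induction from $P_0<P$.

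The eigenvalues of $\mathcal L$ are among the numbers $-\delta/(\lambda_i+\lambda_j)$, where the $\lambda_i$ are those of $A_P$. Their moduli are at most $\rho$. If $\zeta$ is a complex eigenvector of $A_P$ whose eigenvalue has real part $-\kappa$, then (7) gives

$$\zeta^*(\mathcal LH)\zeta=\rho\,\zeta^*H\zeta\qquad\text{for all symmetric }H. \tag{12}$$

So the spectral radius is $\rho$, and $\rho\le\theta$. □

#### 2.1.4 Convergence of the sub-super sequence

Assume A1–A3 and $\theta<1$. By Lemmas 2 and 3, $W_n=P_n[x]+o(|x|^2)$ for each $n$. Lemma 1 then gives $W=P[x]+o(|x|^2)$. Applying Lemma 2 to $W=TW$, and using A2 and $\delta P<Q$, we find $\nu>0$ such that

$$c|x|^2\le W\le C|x|^2,\qquad\ell_W\ge\psi-\delta W\ge\nu W\qquad\text{on }X. \tag{13}$$

The expansions of $W_n$ are not yet known to be uniform in $n$, so they do not give convergence at any $x\ne0$. For this we need a weight.

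**Definition 3** *Good paths*

A path from $x$ is *$\eta$-good* if $x(t)\to0$ and $\int_0^\infty\ell_W\,dt\le(1+\eta)W(x)$.

**Lemma 4** *A weight*

Assume A1–A3 and $\theta<1$. Let $D>0$, let $\sigma>0$ not be an eigenvalue of $\mathcal L$, and put $H=(\sigma-\mathcal L)^{-1}I$. For every large integer $k$ there is $\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$ and $\Phi=H[x]+\Lambda W^k$, then every $(D/k)$-good path from any $x\in X$ satisfies

$$\delta\int_0^\infty\Phi(x(t))\,dt\le\sigma\Big(H[x]+\tfrac12\Lambda W(x)^k\Big)\le\sigma\Phi(x). \tag{14}$$

Proof: Take an $\eta$-good path with $\eta\le1$, and put $E(t)=\int_t^\infty\ell_W$. Then $E(t)\ge W(x(t))$ and $-\dot E\ge\nu W(x(t))$. Hence, for every $k\ge1$,

$$\nu\int W(x(t))^k\,dt\le\frac{E(0)^k}k\le\frac{(1+\eta)^k}{k}\,W(x)^k. \tag{15}$$

With (13), these bounds also give $|x(t)|\le C|x|$ and $\int|x(t)|^2dt\le C|x|^2$.

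Integrate the first inequality in (8), with $\phi=W$ and $Y=P$, and then use the second. We get

$$\int|\dot x-A_Px(t)|^2dt\le(C\eta+o(1))|x|^2\qquad(x\to0),$$

uniformly over these paths. By (7),

$$\frac d{dt}(\mathcal LH)[x(t)]=-\delta H[x(t)]+2x(t)^T(\mathcal LH)\big(\dot x-A_Px(t)\big).$$

Since $\mathcal LH=\sigma H-I$, integration and the Cauchy–Schwarz inequality give

$$\delta\int H[x(t)]\,dt\le\sigma H[x]-|x|^2+\big(C\sqrt\eta+o(1)\big)|x|^2 .$$

So there are $\eta_0\in(0,1]$ and $r>0$ such that $\delta\int H[x(t)]dt\le\sigma H[x]$ when $\eta\le\eta_0$ and $|x|\le r$. For $|x|>r$ the same inequality holds with an additional term $C|x|^2$.

Take $k$ so large that $D/k\le\eta_0$ and $\delta e^D/(\nu k)\le\sigma/4$. Then (15) gives $\delta\int W^k\le\frac\sigma4W(x)^k$. Finally choose $\Lambda_0$ so that $C|x|^2\le\frac\sigma4\Lambda_0W(x)^k$ for $|x|>r$. Adding the estimates proves (14). □

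**Proposition 1** *Convergence and exact rate*

Assume A1–A3 and $\theta<1$. Then $V_0-W_n$ converges uniformly to $V$, alternately from above and from below, and

$$\lim_{n\to\infty}\|W_n-W\|_\infty^{1/n}=\rho=\frac\delta{2\kappa}\le\theta .$$

For each $\sigma>\rho$ there is $C$ such that $|T^n\phi-W|\le C\sigma^n|x|^2$ on $X$, for all $n\ge1$ and all admissible $\phi$.

Proof: *(i) Upper bound.* Let $\rho<\sigma<1$. The Neumann series shows that $H>0$. Apply Lemma 4 with $D=4\delta/(\nu\sigma)$ and a large $k\ge\max\{D,2\}$, and put $\beta=1/(\sigma k)$. Let $\Lambda\ge\Lambda_0$, and let $\varepsilon>0$ satisfy $\varepsilon H[x]\le\beta W/2$ on $X$. This restriction on $\varepsilon$ does not involve $\Lambda$. We claim that for admissible $\phi$,

$$|\phi-W|\le\varepsilon\Phi\ \text{ on }X\quad\Longrightarrow\quad|T\phi-W|\le\sigma\varepsilon\Phi\ \text{ on }X. \tag{16}$$

The hypothesis gives $|\ell_\phi-\ell_W|\le\delta\varepsilon\Phi$. Using $\eta$-good paths with $\eta\to0$, and (14), we get $T\phi\le W+\sigma\varepsilon\Phi$.

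For the other inequality, take any path from $x$ to $0$ and let $J=\int\ell_\phi\,dt$. Define $h>0$ by $\varepsilon\Lambda h^{k-1}=\beta$. Where $W\le h$ we have $\varepsilon\Phi\le2\beta W$, so (13) gives

$$\ell_\phi\ge\Big(1-\frac D{2k}\Big)\ell_W\ge\frac{\ell_W}{1+D/k}.$$

Suppose first that the path stays in $\{W\le h\}$. Then either $J\ge W(x)$, or the path is $(D/k)$-good and (14) applies. In both cases

$$J\ge W(x)-\sigma\varepsilon\Big(H[x]+\tfrac12\Lambda W(x)^k\Big)\ge W(x)-\sigma\varepsilon\Phi(x). \tag{17}$$

Otherwise let $t_0=\sup\{t:W(x(t))>h\}<\infty$. The last assertion of Lemma 1, used on both sides of $t_0$, gives $W(x(t_0))=h$. Discard the nonnegative cost before $t_0$ and apply the first inequality of (17) to the rest. This gives $J\ge h-\sigma\beta h=h-h/k$. With $y=W(x)/h$, Bernoulli's inequality yields

$$W(x)-J\le h\Big(y-1+\frac1k\Big)\le\frac{hy^k}k=\sigma\varepsilon\Lambda W(x)^k\le\sigma\varepsilon\Phi(x).$$

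This proves (16).

Now fix $\varepsilon$. Since $P_n\to P$, there is $n_0$ with $|W_{n_0}-W|\le\varepsilon H[x]$ near $0$. Choose $\Lambda$ so large that $|W_{n_0}-W|\le\varepsilon\Phi$ on all of $X$. Applying (16) with $\varepsilon,\sigma\varepsilon,\sigma^2\varepsilon,\dots$ gives $|W_n-W|\le C\sigma^n|x|^2$ for $n\ge n_0$. Smaller $n$ are covered by $W_1\le C|x|^2$, and other seeds by Lemma 1.

*(ii) Lower bound.* Let $\sigma\in(0,\rho)$ not be an eigenvalue of $\mathcal L$. Apply Lemma 4 with $D=1$ and a large $k\ge2$. By (12), $(\sigma-\rho)\zeta^*H\zeta=|\zeta|^2$, so $H$ is negative in some real direction. Since $W^k=O(|x|^4)$, the weight $\Phi$ is negative somewhere, whatever the value of $\Lambda$.

Put $e_n=|W_n-W|$. By (i) and (13), there is $n_1$ such that $\delta W_n\le\psi$ and $e_n\le W/(2k)$ for $n\ge n_1$. For these $n$,

$$e_{n+1}(x)\ge\inf\ \delta\int_0^\infty e_n(x(t))\,dt, \tag{18}$$

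where the infimum is over $(1/k)$-good paths from $x$. Indeed, for odd $n$ we have $\ell_{W_n}=\ell_W-\delta e_n$, and we use nearly optimal paths for $TW$. For even $n$ we have $\ell_W=\ell_{W_n}-\delta e_n$, and we use nearly optimal paths for $TW_n$. These are good because $W_{n+1}\le(1+\frac1{2k})W$.

Since $P_{n_1}-P$ is definite, $e_{n_1}\ge c|x|^2$ in a ball about $0$. Choose $\Lambda$ so that $\Phi\ge0$ outside this ball. Then $e_{n_1}\ge-a\Phi$ on $X$ for some $a>0$. By (14) and (18), $e_n\ge-a\sigma^{n-n_1}\Phi$ for all $n\ge n_1$. Evaluating at a point where $\Phi<0$ gives $\liminf\|e_n\|_\infty^{1/n}\ge\sigma$. Let $\sigma\uparrow\rho$. □

**Remark:** The bound $\rho\le\theta$ is attained when $d=1$ and $B=0$.

**Proposition 2** *Divergence above the threshold*

Assume A1–A3 with $A=0$. If $\theta>1$, there are states arbitrarily close to $0$ at which $W_n$ does not converge.

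Proof: Stabilizability gives $BR^{-1}B^T>0$. Choose coordinates with $BR^{-1}B^T=I$ and $Q=\operatorname{diag}(\omega_i^2)$, where $0<\omega_1\le\dots\le\omega_d$. Then $P_1=\operatorname{diag}(\omega_i)$ and $\theta=\delta/\omega_1$. There are $a_i,b_i>0$ with

$$b_i^2+\delta a_i<\omega_i^2<a_i^2+\delta b_i,\qquad a_1<b_1. \tag{19}$$

If $\omega_i<\delta$, take $b_i\in(\omega_i^2/\delta,\omega_i)$ and $a_i$ small. If $\omega_i\ge\delta$, the positive root of $s^2+\delta s=\omega_i^2$ has $2s>\delta$, and we take $a_i=s+\varepsilon$, $b_i=s-\varepsilon$ with $\varepsilon$ small. Put $\alpha=\sum a_ix_i^2$, $\beta=\sum b_ix_i^2$ and $\Omega=\{\beta\le h\}$, with $h$ small.

Suppose $\phi\le\alpha$ on $\Omega$. Completing the square in $v$, and treating $|v|\ge\lambda|x|$ as in Lemma 2, the first inequality of (19) gives

$$\ell_\phi+\nabla\beta\cdot F\ge\ell-\delta\alpha+\nabla\beta\cdot F\ge0\qquad\text{on }\Omega\times U.$$

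Integrating from the last time at which $\beta(x(t))=\beta(x)$, we get $T\phi\ge\beta$ on $\Omega$.

Suppose instead $\phi\ge\beta$ on $\Omega$. The feedback $v=-R^{-1}B^T\operatorname{diag}(a_i)x$ gives $\dot x_i=-a_ix_i+o(|x|)$, so its paths stay in $\Omega$ and tend to $0$. Along them, the second inequality of (19) gives

$$\ell_\phi\le\ell-\psi+(\psi-\delta\beta)^+\le\sum\big(a_i^2+(\omega_i^2-\delta b_i)^+\big)x_i^2+o(|x|^2)\le-\nabla\alpha\cdot F .$$

So $T\phi\le\alpha$ on $\Omega$.

The choice of $h$ does not depend on $\phi$. Hence $W_{2n}\le\alpha$ and $W_{2n+1}\ge\beta$ on $\Omega$ for all $n$. On the first coordinate axis, $\alpha<\beta$ except at $0$. □

#### 2.1.5 A single stock

Let $X,U$ be compact intervals, with $0$ interior to $X$. Let $f,\Pi,\Pi_u,\Pi_{uu}$ be continuous, with $\Pi_{uu}<0$. Take $V_0=S(0)/\delta+\int_0^x\mu$. We assume that $N(x)[f]>0$ for $x\ne0$, and that $f$ and the first iterate $u_1$ take values in the interior of $U$. Then

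$$\ell=N(x)[f]+\{S+\mu\,(u-f)-\Pi\},\qquad\psi=N(x)[f],$$

and A1 holds by concavity. The function $W$ is Lipschitz, because the state can be moved at a fixed speed in either direction.

For $0\le z\le\psi(x)$, let $\hat u(x,z)$ be the root of $M(x,u)=z$ with $x(u-f)\ge0$. Since $M_u=(f-u)\Pi_{uu}$, this root is unique, continuous and lies between $f$ and $u_1$. Put $g(x,z)=\mu(x)-\Pi_u(x,\hat u(x,z))$.

**Lemma 5** *The two schemes agree*

For continuous $\phi\ge0$,

$$T\phi(x)=\int_0^xg\big(s,(\psi-\delta\phi)^+(s)\big)\,ds. \tag{20}$$

Consequently the iterates (2) satisfy $N(x)[u_n]=\psi-\delta W_n$.

Proof: Evaluate $\hat u$ and $g$ at $z=(\psi-\delta\phi)^+$. Substitution gives

$$\ell_\phi+g\,(f-u)=\Pi(x,\hat u)+\Pi_u(x,\hat u)(u-\hat u)-\Pi(x,u)\ \in\ [0,\,C(u-\hat u)^2]. \tag{21}$$

Integration along a path proves "≥" in (20). For "≤", use $u=f+\operatorname{sgn}(x)\max\{|\hat u-f|,\varepsilon|x|\}$. Then $|x(t)|\le Ce^{-\varepsilon t}$, and the integral of (21) is $O(\varepsilon)$. The last claim follows by induction from $N(x)[u]=\psi-\delta\int_0^x(\mu-\Pi_u)$. □

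Here A2 says that $\psi>\delta W$ for $x\neq0$. It holds under the hypothesis of SB that $N(x)[u_1]>0$ for all $x\ne0$. It also holds if $\psi$ is differentiable with no critical point besides $0$. To see this, note that staying at $x$ costs $\psi(x)/\delta$. Moving towards $0$ at speed $\varepsilon$ for one time unit first saves an amount of order $\varepsilon$ and adds only $O(\varepsilon^2)$.

Under A2, Lemma 1, (20) and (21) show that $u^*=\hat u(x,\psi-\delta W)$ solves $M(x,u)=N(x)[u]$ and is an optimal feedback.

**Proposition 3** *Convergence of the harvest rules*

In the setting of this subsection, assume A2.

1. If $N(x)[u_1]>0$ in a punctured neighbourhood of $0$, then $u_n\to u^*$ uniformly. The same then holds from every piecewise continuous seed $u_0:X\to U$ with $x(u_0-f)\ge0$.
2. Suppose that $f$ is differentiable at $0$ and $\psi=\frac12qx^2+o(x^2)$ with $q>0$. Put $\omega^2=q/|\Pi_{uu}(0,f(0))|$. Then $\theta=\delta/\omega$. If $\delta>\omega$, the sequence (2) does not converge. If $\delta<\omega$, then

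$$\lim_{n\to\infty}\|u_n-u^*\|_\infty^{1/n}=\frac\theta4\Big(\theta+\sqrt{4+\theta^2}\Big)<\frac{1+\sqrt5}4 .$$

Proof: Item 1 is proved in Appendix A.

In item 2, A3 holds with $L=f'(0)$, $A=0$, $B=-1$, $Q=q/2$ and $R=|\Pi_{uu}(0,f(0))|/2$. Hence $P_1=\sqrt{QR}$, $\theta=\delta/\omega$ and $\kappa^2+\delta\kappa=\omega^2$. The displayed number is $\delta/(2\kappa)$.

Pointwise convergence of $u_n$ would imply that of $W_n$. So Proposition 2 settles the case $\delta>\omega$.

Let $\delta<\omega$. For $u,u'$ on the same side of $f$, the formula for $M_u$ shows that $|M(x,u)-M(x,u')|$ is comparable to $|u-u'|\,(|u-f|+|u'-f|)$. By (13), $|u^*-f|$ is comparable to $|x|$, and $|u_n-f|\le C|x|$. For large $n$ the truncation is inactive, so $|u_{n+1}-u^*|$ is comparable to $|W_n-W|/|x|$, uniformly in $n$ and $x\ne0$. Proposition 1 gives the limit. □

## 3 Examples from fisheries management

### 3.1 A Quadratic Model with a Cycle

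Measure stock and harvest from their steady values, and let

$$f=0,\qquad\Pi=\gamma u-\tfrac12u^2+\delta\gamma x-\tfrac12\omega^2x^2,$$

with $\gamma$ so large that $\Pi_u>0$ on $U$. Then $\psi=\frac12\omega^2x^2$ and $M=\frac12u^2$, and the standing assumptions of SB hold. For $u_n=c_nx$ the untruncated scheme reads

$$c_{n+1}^2=\omega^2-\delta c_n .$$

If $\omega^2=\frac79\delta^2$, the slopes $\delta/3$ and $2\delta/3$ are mapped to each other. This is an infinite admissible sequence, with $N(x)[u_n]>0$ for $x\ne0$, which does not converge. Proposition 5 of SB is therefore false as stated. Here $\theta=3/\sqrt7>1$.

### 3.2 Logistic Growth

We return to untranslated stock levels. Let $f=rx(1-x/K)$, $\Pi=\log u$ and $\delta<r$. Take a compact interval $X\subset(0,K)$ with the steady state in its interior, and a sufficiently wide $U\subset(0,\infty)$. Then $\psi'=(\delta-f')/f$, so A2 holds, and $\omega^2=(r^2-\delta^2)/2$.

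The scheme (2) converges for $\delta<r/\sqrt3$ and fails for $r/\sqrt3<\delta<r$. For $r=0.3$ and $\delta=0.05$ we find $\theta\approx0.239$ and $\rho\approx0.135$.

### 3.3 Several Fishing Grounds

Let $\dot x_i=r_ix_i(1-x_i/K_i)+(Dx)_i-(Eu)_i$. The migration matrix $D$ need not be symmetric, and $E$ may leave some grounds closed. Let $\Pi=\gamma\cdot u-R[u]$ with $R>0$.

Suppose $(\bar x,\bar u)$ is an interior steady state with Jacobian $A$, and that it has positive shadow prices $\pi$ satisfying $A^T\pi=\delta\pi$ and $\nabla\Pi(\bar u)=E^T\pi$. The seed $V_0=\Pi(\bar u)/\delta+\pi\cdot(x-\bar x)$ gives exactly

$$\ell=\sum_i\frac{\pi_ir_i}{K_i}(x_i-\bar x_i)^2+R[u-\bar u].$$

So A1 and A3 hold if $(A,-E)$ is stabilizable. When $\theta<1$, Proposition 1 applies on every $X$ that satisfies A2. This includes all small ellipsoids $P_1[x-\bar x]\le h$, where the feedback in Lemma 2 gives (5). On a larger set, (5) can be tested after the first step.

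## 4 Summary and discussion

Under A1–A3, the alternating iteration converges globally in any dimension as soon as $\delta P_1<Q$, and its rate is exactly $\delta/(2\kappa)$. Consecutive iterates enclose the value, which is the error control that motivated the method. For one stock with a nondegenerate steady state the threshold is $\delta=\omega$, and the harvest rules converge at the same rate as the values.

For several stocks each step is an undiscounted control problem, in general without a closed formula, and our estimates concern the values. We have not treated $\theta=1$ beyond item 1 of Proposition 3, nor $\theta>1$ when $A\ne0$, nor models with competing steady states.

## A Details of Proposition 3, item 1

We treat $x>0$, the other side being symmetric. By (20) the $W_n$ are uniformly Lipschitz. By Lemma 1 the even and odd iterates converge uniformly to limits $\underline W\le W\le\overline W$, and (20) gives $T\underline W=\overline W$ and $T\overline W=\underline W$. We must show that the limits agree.

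Near $0$ use $t=\log W_1(x)$ as independent variable, and put

$$y=\overline W/W_1,\qquad z=\underline W/W_1,\qquad\vartheta=\delta W_1/\psi .$$

The hypothesis gives $0<\vartheta<1$. Hence $W_2>0$ and $W_3<W_1$, so $0<z\le y<1$. By (20),

$$\dot y=a-y,\qquad\dot z=b-z,\qquad a=\frac{g(x,\psi-\delta\underline W)}{g(x,\psi)},\qquad b=\frac{g(x,\psi-\delta\overline W)}{g(x,\psi)},$$

with $0<b\le a\le1$.

The derivative of $g(x,n)$ in $n$ is $1/(\hat u-f)$. As $x\to0$ this equals $(c+o(1))n^{-1/2}$, uniformly for $0<n\le\psi(x)$. Writing $\sim$ when a ratio tends to one as $t\to-\infty$, we obtain

$$a\sim\sqrt{1-\vartheta z},\quad b\sim\sqrt{1-\vartheta y},\quad1-a\sim1-\sqrt{1-\vartheta z},\quad a-b\sim\frac{\vartheta(y-z)}{a+b}. \tag{22}$$

Steps (i)–(iii) take place on a half-line $t\le t_0$, with $t_0$ sufficiently negative.

*(i) $z$ is bounded below.* Put $w=1-y$. By (22), $b\ge\frac12\max\{1-\vartheta,\sqrt w\}$ and $1-a\ge\vartheta z/4$. Therefore

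$$\frac d{dt}(zw)+2zw=bw+(1-a)z\ge\frac\vartheta4\big(w^{3/2}+z^2\big)\ge\frac\vartheta4(zw)^{6/7}.$$

Thus $j=(zw)^{1/7}$ satisfies $\dot j\ge-j+\vartheta/28$, while $\dot z\ge-z+(1-\vartheta)/2$. Adding and integrating from $-\infty$ gives $j+z\ge1/28$. Hence $y\ge z\ge c_0$ for some $c_0>0$.

*(ii) $y+z$ stays above one.* Put $m=y+z$ and $s=a+b$, so that $\dot m=s-m$. By (22),

$$s^2\ge(1-o(1))\Big(2-m+2\sqrt{1-m+yz}\Big). \tag{23}$$

Since $yz\ge c_0^2$, there is a small $c_1>0$ such that $m\le1+c_1$ implies $s\ge1+2c_1$, and so $\dot m\ge c_1$. If this happened at some time, $m$ would become negative in backward time. Hence $m>1+c_1$.

*(iii) The limits agree near $0$.* Put $r=\sqrt{2-m}$, so that $0<r\le\sqrt{1-c_1}$. Then $r^2+2r\dot r=2-s\ge0$. For any small $\varepsilon>0$, (23) gives $s\ge(1-\varepsilon)r$ on a suitable half-line. So

$$\frac1s=\frac12+\frac{2-s}{2s}\le\frac12+\frac{r/2+\dot r}{1-\varepsilon}.$$

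For $\chi=y-z\ge0$, the last relation in (22) now gives, with $\varepsilon$ small enough,

$$\dot\chi\le\Big(\frac{1+\varepsilon}s-1\Big)\chi\le\Big(-c_2+\frac{1+\varepsilon}{1-\varepsilon}\,\dot r\Big)\chi,\qquad c_2>0 .$$

Both $r$ and $\chi$ are bounded. Hence $\chi(t)\le Ce^{-c_2(t-t')}$ for all $t'<t$, and $\chi=0$.

*(iv) Conclusion.* Suppose $\underline W=\overline W$ on $[0,x_1]$ with $x_1>0$. By A2, $\psi-\delta W>0$ at $x_1$, so $g$ is Lipschitz in its second argument near the values concerned. Gronwall's inequality extends the equality beyond $x_1$, and therefore to the end of $X$.

Thus $W_n\to W$ uniformly, and $u_n\to u^*$ by uniform continuity of $\hat u$. Any other seed $u_0$ corresponds to the continuous function $\phi=\int_0^x(\mu-\Pi_u(s,u_0(s)))\,ds\ge0$. By Lemma 1 its iterates are enclosed by consecutive $W_n$, so they converge as well. □
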